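# SHORT PROOFS OF EQUILIBRIUM SELECTION UNDER BIASED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## 1. THE LEARNING PROCESS

This section sets out the learning rules treated in the online appendix to Possnig's *Reinforcement Learning and Collusion*, henceforth the Appendix. Its main result has two halves. Under a small bias, stable rest points are learned with positive probability (Theorem 1), and unstable ones with probability zero (Theorem 2).

Section 2 proves both directly from the recursion. The first proof uses one supermartingale. The second compares two independent continuations of the process. Neither needs chain transitive sets, invariant manifolds, the Hartman–Grobman theorem, or any theorem of stochastic approximation.

One qualification is needed at the outset. *Under the assumptions exactly as printed in the Appendix, both theorems are false.* I prove their full conclusions after three corrections to the hypotheses. Remark 1 lists the corrections, and Section 3 gives a counterexample for each.

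Let $F$ be a possibly multivalued map on a policy space $\overline{\mathbf X}\subseteq\mathbb R^d$. It is single-valued and $\mathcal C^1$ on an open set $\mathcal U\subseteq\overline{\mathbf X}$. Let $\mathcal B^1_\gamma$ be the set of $\mathcal C^1$ bias functions $g$ with $\sup|g|+\sup\|Dg\|\le\gamma$. The biased map $F_g$ equals $F+g$ on $\mathcal U$, and its values elsewhere play no role.

DEFINITION 1: A learning process with bias $g$ is a sequence in $\overline{\mathbf X}$, adapted to a filtration $(\mathcal F_n)$, such that

$$\rho_{n+1}\in\rho_n+\alpha_n\big[F_g(\rho_n)+\delta_n+M_{n+1}\big].\tag{1}$$

The estimation error $\delta_n$ and the noise $M_{n+1}$ are $\mathcal F_{n+1}$-measurable. The set of accumulation points of $(\rho_n)$ is denoted by $L_g$.

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$. The next two assumptions hold throughout. The objects $F,q,K,\Omega$ stay fixed as $g$ varies.

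ASSUMPTION 1: The deterministic stepsizes $\alpha_n>0$ are nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

ASSUMPTION 2: For some $q>2$ and $K<\infty$, we have $\mathbb E_nM_{n+1}=0$ and $\mathbb E_n|M_{n+1}|^q\le K$. When $\rho_n\in\mathcal U$, we have $\mathbb E_n[M_{n+1}M_{n+1}^\top]=\Omega(\rho_n)$, where $\Omega$ is continuous and positive definite on $\mathcal U$.

Each theorem uses one of the following conditions on the error.

ASSUMPTION 3:

(a) $|\mathbb E_n\delta_n|\le b_n$ for a deterministic sequence $b_n\to0$, and $\mathbb E_n|\delta_n|^2\le K$.

(b) $\mathbb E|\delta_n|=o(\sqrt{\alpha_n})$.

DEFINITION 2: A point is *attainable* if each of its neighborhoods $N$ satisfies $\mathbb P[\rho_n\in N]>0$ for infinitely many $n$.

Every point is attainable if the law of $M_{n+1}$, given the other terms on the right of (1), has full support. The Gaussian shocks in the Appendix's simulations have this property.

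REMARK 1: Assumptions 1 and 2 are those of the Appendix. Of the error, the Appendix requires that $\mathbb E|\delta_n|\to0$ at an unspecified rate, that $\sup_n\mathbb E|\delta_n|^2<\infty$, and that $|\delta_n|$ and $|\delta_m|$ be uncorrelated given $\mathcal F_n$ for $n<m$. I drop the last requirement and make three corrections.

1. Attainability appears in the statement of Theorem 1. The Appendix uses it in the proof and refers to its main text for the verification. It is necessary for the conclusion.
2. Theorem 1 uses the conditional moment bounds 3(a). The Appendix's proof also relies on a conditional bound, which its printed hypotheses do not imply. Section 3.1 shows that this bound may replace 3(a).
3. Theorem 2 uses 3(b), which is the Appendix's Definition 3(iii) with the rate set to $\sqrt{\alpha_n}$. The rate is sharp: $o$ cannot be replaced by $O$.

## 2. PROOFS OF THE TWO THEOREMS

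DEFINITION 3: Let $\rho^*\in\mathcal U$ satisfy $F(\rho^*)=0$, and put $A=DF(\rho^*)$. Call $\rho^*$ *asymptotically stable* if all eigenvalues of $A$ have negative real part. Call it *linearly unstable* if some eigenvalue has positive real part.

Both proofs use two elementary observations. First, if all eigenvalues of a linear map $B$ have real part less than $a$, then some inner product satisfies

$$\langle z,Bz\rangle\le a|z|^2\quad\text{for all }z.\tag{2}$$

Indeed, Lyapunov's choice $\langle y,z\rangle=\int_0^\infty (e^{t(B-aI)}y)\cdot(e^{t(B-aI)}z)\,dt$ gives $2\langle z,(B-aI)z\rangle=-z\cdot z$. Changing the norm affects the bounds in Section 1 only by constant factors.

Second, fix a closed ball $U_0\subset\mathcal U$ centered at $\rho^*$. For each $\varepsilon>0$ there is an open ball $U\subset U_0$ centered at $\rho^*$ such that, for all small $\gamma$ and all $g\in\mathcal B^1_\gamma$,

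$$|F_g(x)-F_g(y)-A(x-y)|\le\varepsilon|x-y|\quad\text{for }x,y\in\overline U.\tag{3}$$

This is the mean value inequality, since $DF$ is continuous and $\|Dg\|=O(\gamma)$.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $k$, $g$, $\gamma$ or, in Theorem 2, on $\varepsilon$ and $U$.

### Theorem 1

THEOREM 1: *Let $\rho^*$ be asymptotically stable, and let Assumption 3(a) hold. For all small $\gamma$ and all $g\in\mathcal B^1_\gamma$, the map $F_g$ has a zero $\rho^g$ such that:*

1. *$|\rho^g-\rho^*|\le C\gamma$. In particular, $\sup_{g\in\mathcal B^1_\gamma}|\rho^g-\rho^*|\to0$ as $\gamma\to0$.*
2. *$\mathbb P[L_g=\{\rho^g\}]>0$ if and only if $\rho^g$ is attainable.*

PROOF: By (2), we may assume $\langle z,Az\rangle\le-2\lambda|z|^2$ for some $\lambda>0$. Then $\|A^{-1}\|\le1/(2\lambda)$. Take $\varepsilon=\lambda$ in (3), and let $2r$ be the radius of $U$.

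The map $x\mapsto x-A^{-1}F_g(x)$ is $\frac12$-Lipschitz on $\overline U$ and moves $\rho^*$ by $O(\gamma)$. For small $\gamma$ it therefore maps $\overline U$ into itself, and its fixed point $\rho^g$ satisfies $|\rho^g-\rho^*|\le C\gamma\le r$. This proves point 1.

Attainability is clearly necessary in point 2. For sufficiency, put $x_k=\rho_k-\rho^g$. By (3),

$$\langle x_k,F_g(\rho_k)\rangle\le-\lambda|x_k|^2\quad\text{when }|x_k|<r.\tag{4}$$

For $0<\eta\le r/2$, let $V(x)=(|x|-\eta)_+^2$, the squared distance to the ball $\{|x|\le\eta\}$. Let $v$ be $x_k$ minus its projection on that ball. Then $v$ is a nonnegative multiple of $x_k$, we have $V(x_k)=|v|^2$, and $V(x_k+w)\le|v+w|^2$ for all $w$.

From some deterministic date $k(\eta)$ on, $|\mathbb E_k\delta_k|\le\lambda\eta$. For such $k$, on $\{|x_k|<r\}$, inequality (4) gives

$$\mathbb E_kV(x_{k+1})\le|v|^2-2\lambda\alpha_k|v|\,(|x_k|-\eta)+C\alpha_k^2=(1-2\lambda\alpha_k)V(x_k)+C\alpha_k^2,\tag{5}$$

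where $C$ does not depend on $\eta$.

By attainability, choose $n\ge k(r/2)$ such that $H=\{|x_n|<r/2\}$ has positive probability and $C\sum_{j\ge n}\alpha_j^2<r^2/4$. Condition on $H$, and let $T$ be the first $k\ge n$ with $|x_k|\ge r$. By (5),

$$Y_k=V(x_{k\wedge T})+2\lambda\sum_{n\le j<k\wedge T}\alpha_jV(x_j)+C\sum_{j\ge k}\alpha_j^2$$

is a nonnegative supermartingale for $k\ge\max\{n,k(\eta)\}$.

First take $\eta=r/2$. Then $Y_n$ is a constant smaller than $r^2/4$, while $T<\infty$ forces $Y_T\ge r^2/4$. The maximal inequality gives $\mathbb P[T=\infty\mid H]>0$.

Now take any $\eta$, keeping $n$, $H$ and $T$. The supermartingale converges almost surely. Hence, on $\{T=\infty\}$, the series $\sum\alpha_jV(x_j)$ is finite and $V(x_k)$ has a limit. That limit is zero because $\sum\alpha_j=\infty$. Letting $\eta\to0$ along a sequence shows that $\rho_k\to\rho^g$ almost surely on $H\cap\{T=\infty\}$. *Q.E.D.*

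### Theorem 2

THEOREM 2: *Let $\rho^*$ be linearly unstable, and let Assumption 3(b) hold. There is an open neighborhood $U$ of $\rho^*$ such that, for all small $\gamma$ and all $g\in\mathcal B^1_\gamma$,*

$$\mathbb P[\rho_k\in U\text{ for all large }k]=0.$$

*In particular, $\mathbb P[L_g\subseteq U]=0$ when the policy space is compact, as it is in the Appendix.*

The idea is that two paths which start together and both stay in $U$ must receive nearly the same discounted noise in the unstable directions. Two independent continuations cannot do so with probability close to one.

I use Burkholder's inequality (Burkholder (1973, Theorem 3.2)), combined with Minkowski's, in the following form. Martingale differences $\xi_j$ in $\mathbb R^d$ satisfy

$$\Big\|\sum\xi_j\Big\|_{L^q}\le C\Big(\sum\|\xi_j\|_{L^q}^2\Big)^{1/2},\tag{6}$$

and the series converges when the right side is finite. For differences occurring after date $n$, the same holds conditionally on $\mathcal F_n$.

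PROOF: Split $\mathbb R^d=E^+\oplus E^-$ into the invariant subspaces of $A$ belonging to the eigenvalues with positive and nonpositive real parts. Write $z=z^++z^-$ accordingly. By hypothesis, $E^+\ne\{0\}$.

Choose $\lambda>0$ so that all the positive real parts exceed $4\lambda$. Apply (2) to $-A$ on $E^+$ with $a=-4\lambda$, and to $A$ on $E^-$ with $a=\lambda/2$. Declare the two subspaces orthogonal. Expanding squares shows that, for small $\alpha>0$,

$$|(I+\alpha A)z^+|\ge e^{3\lambda\alpha}|z^+|,\qquad|(I+\alpha A)z^-|\le e^{\lambda\alpha}|z^-|.\tag{7}$$

The $2$-Lipschitz function $h(z)=|z^+|-|z^-|$ therefore satisfies

$$h\big((I+\alpha A)z\big)\ge e^{2\lambda\alpha}h(z)+\lambda\alpha|z|.\tag{8}$$

Take $U$ and $\gamma$ as in (3), with $\varepsilon\le\lambda/2$ to be fixed at the end. Put

$$\Gamma_n=\{\rho_k\in U\text{ for all }k\ge n\},\qquad p_n=\mathbb P_n[\Gamma_n].$$

Fix $n$ so large that $\alpha_n\le1$ and, for every $\alpha\le\alpha_n$, the matrix $I+\alpha A$ is invertible and (7) holds. For $k\ge n$, define

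$$t_k=\sum_{n\le j<k}\alpha_j,\qquad\Phi_k=\prod_{n\le j<k}(I+\alpha_jA),\qquad s^2=\sum_{j\ge n:\ t_j<1}\alpha_j^2.$$

Comparison with an integral gives $\sum_{j\ge n}\alpha_je^{-\lambda t_{j+1}}\le1/\lambda$. The stepsizes that appear in $s^2$ add up to at least one, so by monotonicity every later stepsize is at most $s^2$. Thus

$$\sum_{j\ge n}\alpha_j^2e^{-2\lambda t_{j+1}}\le(1+1/\lambda)s^2.\tag{9}$$

**1) The linear response to the noise.** For $k\ge n$, let

$$\ell_k=\sum_{n\le j<k}\alpha_j\Phi_k\Phi_{j+1}^{-1}M_{j+1}^-\;-\;\sum_{j\ge k}\alpha_j\Phi_k\Phi_{j+1}^{-1}M_{j+1}^+.$$

The summands are martingale differences. By (7), the $j$th has norm at most $\alpha_je^{\lambda(t_k-t_{j+1})}|M_{j+1}|$. So (6) and (9) give

$$\big(\mathbb E_n|\ell_k|^q\big)^{1/q}\le Cse^{\lambda t_k}.\tag{10}$$

By construction, $\ell_n\in E^+$ and $\ell_{k+1}=(I+\alpha_kA)\ell_k+\alpha_kM_{k+1}$.

Since $\Omega$ is uniformly positive definite on $U_0$, we have $\mathbb E_n|M_{j+1}^+|^2\ge c\,\mathbb P_n[\rho_j\in U]\ge cp_n$. Also, $\|\Phi_{j+1}\|\le e^{2\|A\|}$ when $t_j<1$. Orthogonality of martingale differences yields

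$$\mathbb E_n|\ell_n|^2=\sum_{j\ge n}\alpha_j^2\,\mathbb E_n|\Phi_{j+1}^{-1}M_{j+1}^+|^2\ge cs^2p_n.\tag{11}$$

**2) Independent continuations receive different noise.** Enlarge the probability space to carry a second, conditionally independent draw from the law of $(\rho_k,\delta_k,M_{k+1})_{k\ge n}$ given $\mathcal F_n$. Mark its quantities with primes. Note that $\rho_n'=\rho_n$.

Let $Z=|\ell_n-\ell_n'|/s$. Since $\mathbb E_n\ell_n=0$, (11) gives $\mathbb E_nZ^2\ge cp_n$, while (10) gives $\mathbb E_nZ^q\le C$. With $\theta=(q-2)/(q-1)$, Hölder's inequality reads $\mathbb E_nZ^2\le(\mathbb E_nZ)^\theta(\mathbb E_nZ^q)^{1-\theta}$. Hence

$$\mathbb E_nZ\ge c\,p_n^{1/\theta}.\tag{12}$$

**3) Trapped continuations receive nearly the same noise.** Let $G=\Gamma_n\cap\Gamma_n'$, so that $\mathbb P_n[G]=p_n^2$. Put

$$z_k=(\rho_k-\ell_k)-(\rho_k'-\ell_k'),\qquad R_k=\varepsilon|\ell_k|+|\delta_k|.$$

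The noise cancels from the recursion for $z_k$. On $G$, we have $z_{k+1}=(I+\alpha_kA)z_k+\alpha_kw_k$, where

$$w_k=F_g(\rho_k)-F_g(\rho_k')-A(\rho_k-\rho_k')+\delta_k-\delta_k'.$$

By (3), $|w_k|\le\varepsilon|z_k|+R_k+R_k'$. Since $2\varepsilon\le\lambda$, inequality (8) gives

$$h(z_{k+1})\ge e^{2\lambda\alpha_k}h(z_k)-2\alpha_k(R_k+R_k').$$

Multiply by $e^{-2\lambda t_{k+1}}$ and sum over $n\le k<m$. The vector $z_n=\ell_n'-\ell_n$ lies in $E^+$, so $h(z_n)=sZ$. Thus, on $G$,

$$sZ\le e^{-2\lambda t_m}|z_m|+2\sum_{k\ge n}\alpha_ke^{-2\lambda t_{k+1}}(R_k+R_k').$$

On $G$ we also have $|z_m|\le\operatorname{diam}U+|\ell_m|+|\ell_m'|$. Multiply by $\mathbf 1_G$, take conditional expectations, apply (10), and let $m\to\infty$. The first term vanishes, leaving

$$\mathbb E_n[Z\mathbf 1_G]\le C\varepsilon+4\beta_n,\qquad\text{where }\beta_n=\frac1s\sum_{k\ge n}\alpha_ke^{-2\lambda t_{k+1}}\,\mathbb E_n|\delta_k|.\tag{13}$$

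By Cauchy–Schwarz and (9), $\sum_{k\ge n}\alpha_k^{3/2}e^{-2\lambda t_{k+1}}\le Cs$. Assumption 3(b) therefore gives $\mathbb E\beta_n\to0$.

**4) Conclusion.** Cauchy–Schwarz also gives $\mathbb E_n[Z\mathbf 1_{G^c}]\le C\sqrt{1-p_n^2}$. Together with (12) and (13), this shows that

$$c\,p_n^{1/\theta}\le C\varepsilon+4\beta_n+C\sqrt{1-p_n^2}.\tag{14}$$

These constants do not depend on $\varepsilon$, so we may fix $\varepsilon<c/C$.

Suppose $\mathbb P[\Gamma_m]>0$ for some $m$. For $n\ge m$ we have $p_n\ge\mathbb P_n[\Gamma_m]$, which tends to one almost surely on $\Gamma_m$ by Lévy's zero–one law. Along a subsequence, $\beta_n\to0$ almost surely. Then (14) gives $c\le C\varepsilon$, a contradiction. Hence every $\Gamma_m$ is null.

Finally, a sequence in a compact set whose accumulation points all lie in the open set $U$ eventually stays in $U$. *Q.E.D.*

REMARK 2: This proof does not require $\rho^*$ to be hyperbolic, $F_g$ to have a zero, or $\sum\alpha_n^2$ to be finite. Any deterministic part of $\delta_k$ cancels in $w_k$, so $\mathbb E|\delta_k-\mathbb E\delta_k|=o(\sqrt{\alpha_k})$ would suffice.

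## 3. EXAMPLES AND THE ROLE OF THE ASSUMPTIONS

I give one example for each correction in Remark 1. Let $d=1$, $g=0$ and $\alpha_n=1/(n+1)$, and let the $M_n$ be independent fair signs. Put

$$F(x)=2[x]-x,\qquad\text{where }[x]=\max\{-1,\min\{x,1\}\}.$$

The rest points $\pm2$ are asymptotically stable, and $0$ is linearly unstable. Iteration (1) becomes

$$\rho_n=\frac1n\sum_{k<n}\big(2[\rho_k]+\delta_k+M_{k+1}\big),\qquad n\ge1.\tag{15}$$

In each example, $\delta_n$ is uniformly bounded and $\mathcal F_n$-measurable, with $\mathbb E|\delta_n|\to0$. So the process stays in a compact interval, and the conditional uncorrelatedness requirement holds trivially. The Appendix's Definition 3(iii) holds with $b_n=(\mathbb E|\delta_n|+\alpha_n)^{1/2}$, for which $\alpha_n/b_n\to0$. All the printed hypotheses are thus met.

EXAMPLE 1 (Attainability): Let $\rho_0=2$ and $\delta_n=0$. By (15) and induction, $\rho_n\ge1$ for all $n$. The stable point $-2$ is never approached.

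EXAMPLE 2 (Unconditional error bounds): Let $\rho_0=2$ and $\delta_0=0$. For $2^{j-1}\le n<2^j$, let $\delta_n=\zeta_j$. Here the $\zeta_j\in\{0,1\}$ are independent of each other and of the noise, with $\mathbb P[\zeta_j=1]=1/(j+1)$, and $\zeta_j$ is revealed at date $2^{j-1}$.

Again $\rho_n\ge1$, so $\rho_n=2+n^{-1}\sum_{k<n}(\delta_k+M_{k+1})$. The stable point $2$ is attainable, since $\mathbb P[\rho_n=2]>0$ for even $n$. But $\zeta_j=1$ infinitely often, by the Borel–Cantelli lemma. Looking at the dates $2^j$ and using the strong law gives $\limsup\rho_n\ge5/2$ almost surely. Hence $\mathbb P[L_g=\{2\}]=0$.

EXAMPLE 3 (The rate in Theorem 2): Let $\rho_0=\delta_0=0$ and $\delta_n=-2\overline M_n$, where $\overline M_n=(M_1+\dots+M_n)/n$. By (15) and induction, $\rho_n=\overline M_n$. The process converges to the unstable point with probability one, although

$$\mathbb E|\delta_n|\le2n^{-1/2}=O(\sqrt{\alpha_n}).$$

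Assumption 3(a) would not rescue Theorem 2 either. Truncating this error at $\pm a\,n^{-1/3}$ makes 3(a) hold. For large $a$, the law of the iterated logarithm shows that, with positive probability, the truncation never binds.

### 3.1. *Theorem 1 Under the Faure–Roth Condition*

The Appendix deduces Theorem 1 from attainability and a condition of Faure and Roth (2010), recorded there as Assumption 3. For completeness, I show that this condition can replace 3(a). Let

$$\Delta_m=\max\Big\{\Big|\sum_{m\le j<k}\alpha_j(\delta_j+M_{j+1})\Big|:\ \sum_{m\le j<k}\alpha_j\le1\Big\}.$$

The condition gives, for each $\eta>0$, a deterministic bound on $\mathbb P_n[\sup_{m\ge n}\Delta_m>\eta]$ that vanishes as $n\to\infty$. In particular, $\Delta_m\to0$ almost surely.

Keep the notation of (4). Let $\kappa\ge\lambda$ be a Lipschitz constant for $F_g$ on $\overline U$, and put $\tau_0=\min\{1,\lambda/(6\kappa^2)\}$. By attainability, there is an $n$ with $\alpha_n\le\tau_0/2$ for which the event

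$$|x_n|\le r/2,\qquad\sup_{m\ge n}\Delta_m\le\lambda\tau_0r/16$$

has positive probability. Work on this event, and divide the dates from $n$ on into blocks $[m,m')$ of total stepsize $\tau\in[\tau_0/2,\tau_0]$.

Suppose $|x_m|\le r/2$, and put $u=2(\kappa\tau|x_m|+\Delta_m)<r/2$. Induction on $k\in[m,m']$ gives $|x_k-x_m|\le\kappa\tau(|x_m|+u)+\Delta_m\le u$. By (4),

$$
\begin{aligned}
|x_{m'}|&\le|x_m+\tau F_g(\rho_m)|+\kappa\tau u+\Delta_m\\
&\le(1-\lambda\tau+3\kappa^2\tau^2)|x_m|+2\Delta_m\\
&\le(1-\lambda\tau_0/4)|x_m|+2\Delta_m.
\end{aligned}
$$

So the bound $|x_m|\le r/2$ passes from each block to the next. Since $\Delta_m\to0$, both $x_m$ and $u$ tend to zero along the blocks. Hence $\rho_k\to\rho^g$.

## 4. DISCUSSION OF EARLIER WORK

The two theorems, with their uniformity in the bias, were formulated by Possnig. His proofs use the limit set theory of Benaïm et al. (2005), the attractor theorem of Faure and Roth (2010), and the nonconvergence theorem of Benaïm and Faure (2012). They also need Hartman–Grobman neighborhoods of uniform size, which restricts his argument for Theorem 2 to hyperbolic rest points. Here, all uniformity in the bias comes from (3).

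The ideas in my proof of Theorem 1 are classical. Attainability is taken from Benaïm (1999), the supermartingale is of the kind used by Robbins and Siegmund (1971), and the block argument of Section 3.1 is in the style of Kushner and Clark (1978). Measuring distance to a small ball lets one inequality, (5), absorb an error that vanishes arbitrarily slowly.

Nonconvergence to unstable points goes back to Pemantle (1990) and Brandière and Duflo (1996). Raimond and Tarrès (2023) correct and extend the latter paper. At a saddle, these proofs measure displacement from an invariant manifold and must control how the noise interacts with its curvature. This takes more than $\mathcal C^1$ regularity. For example, Theorem 2.2.4 of Raimond and Tarrès assumes a Hölder continuous Jacobian unless the point is repulsive, although it allows stepsizes that are not monotone.

The closest result to Theorem 2 is that of Benaïm and Faure (2012, Proposition 3.12 in the arXiv version). It has the same type of noise assumption and avoids Hölder regularity, but it is stated for $\alpha_n=1/n$ with no estimation error. Its proof uses an invariant manifold, the limit set theorem, and an approximation of the rescaled noise by variables that charge every open set. It also covers repulsive sets other than points, which I do not treat.

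Several ingredients of my proof of Theorem 2 are borrowed. The discounted series of unstable noise appears in Brandière and Duflo (1996). The formula for $\ell_k$ is the Lyapunov–Perron formula, and $h$ is the usual cone function of hyperbolic dynamics. The closing use of Lévy's law is standard; see Benaïm and Faure (2012, Lemma 3.7 in the arXiv version). Jin et al. (2017) compare two runs of perturbed gradient descent near a saddle. Muşat and Boumal (2026) construct nonautonomous center-stable sets. Qiu et al. (2026) apply the Lyapunov–Perron method for each fixed realization of the noise, obtaining avoidance when the initial point has a density.

The step I have not seen used for this theorem is to replace the invariant manifold by a conditionally independent continuation of the process. The nonlinearity then enters only through a Lipschitz bound on a difference. No manifold has to be constructed, and two moment estimates replace both the curvature bounds and the approximation of the noise.

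## REFERENCES

BENAÏM, M. (1999): "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités*, 33, 1–68.

BENAÏM, M. AND M. FAURE (2012): "Stochastic approximation, cooperative dynamics and supermodular games," *Annals of Applied Probability*, 22 (5), 2133–2164; arXiv:1001.4871.

BENAÏM, M., J. HOFBAUER, AND S. SORIN (2005): "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, 44 (1), 328–348.

BRANDIÈRE, O. AND M. DUFLO (1996): "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32 (3), 395–427.

BURKHOLDER, D. L. (1973): "Distribution function inequalities for martingales," *Annals of Probability*, 1 (1), 19–42.

FAURE, M. AND G. ROTH (2010): "Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor," *Mathematics of Operations Research*, 35 (3), 624–640.

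JIN, C., R. GE, P. NETRAPALLI, S. M. KAKADE, AND M. I. JORDAN (2017): "How to escape saddle points efficiently," *Proceedings of the 34th International Conference on Machine Learning*.

KUSHNER, H. J. AND D. S. CLARK (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer.

MUŞAT, A.-A. AND N. BOUMAL (2026): "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.

PEMANTLE, R. (1990): "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, 18 (2), 698–712.

POSSNIG, C. (n.d.): "An online appendix to: Reinforcement learning and collusion," manuscript, University of Waterloo.

QIU, J., B. MA, A. MILZAREK, AND J. ZHANG (2026): "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

RAIMOND, O. AND P. TARRÈS (2023): "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

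ROBBINS, H. AND D. SIEGMUND (1971): "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 233–257.
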